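# The size of linear matrix inequalities for SOC-convex and matrix convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how large the blocks of a semidefinite program must be to express the constraint $f(X)\preceq Y$ exactly. Here $X,Y$ are real symmetric matrices of order $n\ge2$, or vectors ordered by a second-order cone of dimension at least 3. If $f$ is continuous and not affine, blocks of size $n+1$ are necessary. In particular, no such SOC-convex function gives a second-order cone representable constraint. Size $n+1$ (size 3 for second-order cones) suffices on a compact interval where $f$ is algebraic, analytic and has a positive definite Hankel matrix. For a non-affine algebraic operator convex function on any interval, size $2n$ (size 10 for second-order cones) suffices, and $2n$ is optimal for its perspective. For a rational power $X^p$ on the positive semidefinite cone, with $0<p\le2$ and $p\ne1$, the least size is $n+1$ if $p$ is an integer power of 2, and $2n$ otherwise.

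**Keywords** Second-order cone · SOC-convex function · Matrix convex function · Semidefinite extension degree

**Mathematics Subject Classification** 26A51 · 47A63 · 14P10 · 90C22

## 1 Introduction

Let $\mathcal K^m=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{m-1}:\|\bar x\|\le x_1\}$ be the second-order cone (SOC). Every $x\in\mathbb R^m$ has a spectral factorization $x=\lambda_1u_1+\lambda_2u_2$, where $\lambda_{1,2}=x_1\mp\|\bar x\|$, $u_{1,2}=\frac12(1,\mp w)$, and $w$ is a unit vector with $\bar x=\|\bar x\|w$. A function $f$ on an interval $J$ induces the map $f^{\rm soc}(x)=f(\lambda_1)u_1+f(\lambda_2)u_2$. It also acts on the space $\mathbb S^n$ of real symmetric matrices. Put
$$\operatorname{epi}^{\rm soc}_mf=\{(x,y):\lambda_1,\lambda_2\in J,\ y-f^{\rm soc}(x)\in\mathcal K^m\},$$
$$\operatorname{epi}_nf=\{(X,Y):\operatorname{spec}X\subset J,\ Y\succeq f(X)\}.$$
The function $f$ is *SOC-convex of order $m$* if the first set is convex, *$n$-convex* if the second is, and *operator convex* if it is $n$-convex for all $n$. We also consider the perspective $P_f(A,X)=A^{1/2}f(A^{-1/2}XA^{-1/2})A^{1/2}$ and its epigraph
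$$\operatorname{per}_nf=\{(A,X,Y):A\succ0,\ \operatorname{spec}(A^{-1}X)\subset J,\ Y\succeq P_f(A,X)\}.$$

Chen, Chen, Pan and Zhang [7] proved that a $C^2$ function is SOC-convex of order $m\ge3$ exactly when it is 2-convex. For smooth $f$, $n$-convexity is in turn equivalent to positive semidefiniteness of the Hankel matrices
$$H_n(f;t)=\left[\frac{f^{(i+j)}(t)}{(i+j)!}\right]_{i,j=1}^n;$$
see [7, 12] for $n=2$ and [13] in general. The purpose of [7] was to make these functions usable in conic optimization. Once a constraint is known to be convex, the next question is which conic programs can express it.

Averkov [2] introduced the relevant invariant. The *semidefinite extension degree* $\operatorname{sxdeg}K$ is the least $d$ such that $K$ is a linear image of the solution set of finitely many linear matrix inequalities (LMIs) of size at most $d$. It is $\infty$ if there is no such $d$. A set is second-order cone representable if and only if its degree is at most 2; see [4, 20].

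Scheiderer [20] proved that closed convex semialgebraic sets in the plane have degree at most 2, which settles the scalar case; see also [21, 22]. For rational matrix powers and weighted geometric means, descriptions by LMIs of size $2n$ were given by Sagnol [18], Helton, Nie and Semko [15], and Fawzi and Saunderson [10]. Lower bounds for the semidefinite cone and other neighborly cones are due to Fawzi [9], Averkov [2] and Saunderson [19]. We know of no earlier determination of the degree for the sets above. We prove the following for $n\ge2$, $m\ge3$ and continuous non-affine $f$.

- Always $\operatorname{sxdeg}\operatorname{epi}_nf\ge n+1$ and $\operatorname{sxdeg}\operatorname{epi}^{\rm soc}_mf\ge3$ (Theorem 3.1 and Corollary 3.1).
- Both bounds are equalities on a compact interval where $f$ is algebraic and analytic and $H_n$, respectively $H_2$, is positive definite (Theorem 4.1).
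- If $f$ is algebraic and operator convex, then $\operatorname{sxdeg}\operatorname{per}_nf=2n$, $\operatorname{sxdeg}\operatorname{epi}_nf\le2n$ and $\operatorname{sxdeg}\operatorname{epi}^{\rm soc}_mf\le10$ (Theorem 4.2).
- For the convex rational powers $\pm t^p$ on $[0,\infty)$ with $0<p\le2$ and $p\neq1$, the degree of $\operatorname{epi}_n$ is $n+1$ for $p=2,\frac12,\frac14,\frac18,\dots$ and $2n$ for every other $p$ (Theorem 5.1).

Thus the block size of the known descriptions of $X^{1/3}$ and $X^{3/4}$ cannot be reduced, however many blocks and auxiliary variables are allowed. We do not estimate the number of blocks.

In what follows, $n\ge2$, $m\ge3$, $J$ has nonempty interior and $f$ is continuous on $J$. A function is *algebraic* if its graph lies in the zero set of a nonzero polynomial. Divided differences are written $f[z_0,\dots,z_k]$. We use the basic facts on semialgebraic sets in [6] freely.

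## 2 Preliminaries

Affine images and preimages, intersections and Minkowski sums preserve an upper bound on the degree. A strict inequality $M\succ0$ can be written as $M\succeq sI$ with $s>0$, and the latter needs only one extra LMI of size 2.

The *rank* of a function $\theta:U\times V\to\mathbb R$ is the least $r$ such that $\theta(u,v)=a(u)^Tb(v)$ with $a,b$ valued in $\mathbb R^r$. It equals the largest rank of a finite matrix $[\theta(u_i,v_j)]$. The components of $a$ and $b$ can be taken to be linear combinations of the functions $\theta(\cdot,v)$ and $\theta(u,\cdot)$, so they are semialgebraic or analytic when $\theta$ is.

A *$d$-decomposition* of a function $S$ on $U\times V$ is a finite sum $S=\sum\theta_\nu^2$ whose *terms* $\theta_\nu$ have rank at most $d$. The next lemma is the factorization theorem of [11], in the form used in [20].

**Lemma 2.1** *Let $d\ge1$.*

(a) *If $\operatorname{sxdeg}K\le d$, then the function $(x,\ell)\mapsto\ell(x)$, where $x\in K$ and $\ell$ is affine and nonnegative on $K$, has a semialgebraic $d$-decomposition.*

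(b) *Let $\mathcal P$ be a set of points and $\mathcal L$ a set of affine functions. If $\ell(x)$ has a $d$-decomposition on $\mathcal P\times\mathcal L$, then there is a convex set $K'\supset\mathcal P$ of degree at most $d$ on which every $\ell\in\mathcal L$ is nonnegative. If all $\ell$ are linear, $K'$ can be taken to be a cone.*

*Proof* (a) Write $K=\pi\{y:L_i(y)\succeq0\ \forall i\}$. After passing to the affine hull of the solution set and removing the common kernel of each block, the system is strictly feasible. Duality gives $\ell\circ\pi=c+\sum\langle L_i(\cdot),B_i\rangle$ with $c\ge0$ and $B_i\succeq0$. Choose a preimage $y(x)$ and the data $c(\ell),B_i(\ell)$ semialgebraically, and use $\langle L,B\rangle=\|L^{1/2}B^{1/2}\|_F^2$.

(b) Write $\theta_\nu=a_\nu(x)^Tb_\nu(\ell)$. Let $K'$ consist of the $x$ for which there are $A_\nu\in\mathbb S^d_+$ with $\ell(x)=\sum b_\nu(\ell)^TA_\nu b_\nu(\ell)$ for all $\ell\in\mathcal L$. □

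**Lemma 2.2** *Let $S$ have a semialgebraic $d$-decomposition. Let $S_\tau(u,v)=w_\tau(v)S(\phi_\tau(u),\psi_\tau(v))$, where $\phi$, $\psi$ and $w>0$ are semialgebraic in all variables. If $S_\tau\to S_0$ pointwise as $\tau\downarrow0$, then the corresponding terms converge to a semialgebraic $d$-decomposition of $S_0$.*

*Proof* At each $(u,v)$, every term is bounded and semialgebraic in $\tau$, so it converges. The limit is semialgebraic, and its minors of order $d+1$ vanish. □

We apply these lemmas to tangent functionals. Let $f$ be $C^2$, and put
$$\kappa_f(t;z,z')=f(t)-f(z)-f[z,z'](t-z)=(t-z)(t-z')f[z,t,z'].$$
Define $\ell_{Z,v}(X,Y)=v^T\big(Y-f(Z)-Df(Z)(X-Z)\big)v$. Let $z_i$ be the distinct eigenvalues of $Z$, and $v_i$ the projections of $v$ on the eigenspaces. The formula for $Df(Z)$ in [5, Chap. V] gives
$$S_f(X;Z,v):=\ell_{Z,v}(X,f(X))=\sum_{i,k}v_i^T\kappa_f(X;z_i,z_k)v_k. \tag{1}$$
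If $f$ is $n$-convex, then it is $C^2$ in the interior of $J$ (see [16, 13]), and $\ell_{Z,v}\ge0$ on $\operatorname{epi}_nf$.

To treat second-order cones, fix a linear map $\Gamma:\mathbb R^{m-1}\to\mathbb S^N$ with $\Gamma(u)^2=\|u\|^2I$, built from anticommuting symmetric involutions. Put $R(x)=x_1I+\Gamma(\bar x)$. The spectrum of $R(x)$ is $\{\lambda_1,\lambda_2\}$, and $R(f^{\rm soc}(x))=f(R(x))$. The image of $R$ is closed under $(C,H)\mapsto CHC$. For $m=3$ we may take $N=2$, and then $R$ is bijective. Hence $\operatorname{epi}^{\rm soc}_3f\cong\operatorname{epi}_2f$, and this set is a linear section of $\operatorname{epi}^{\rm soc}_mf$.

Finally, we recall three classical facts [3, 5, 8, 17].

**(F1)** If $f$ is operator convex on an open interval containing $t_0$, then
$$f(t)=f(t_0)+f'(t_0)(t-t_0)+\int\frac{(t-t_0)^2}{1-\lambda(t-t_0)}\,d\mu(\lambda). \tag{2}$$
The finite positive measure $\mu$ is carried by those $\lambda$ for which the denominator is positive on the interval. The matrix $H_n(f;t_0)$ is a moment matrix of $\mu$, so it is positive definite if $f$ is not rational.

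**(F2)** Let $D_n(h;t)=[h^{(i+j-1)}(t)/(i+j-1)!]_{i,j=1}^n$. This matrix is positive definite if $h$ is operator monotone and not rational. If $h$ is smooth and $D_n(h;t)\succeq0$ on an open interval, then $h$ is monotone on $n\times n$ matrices with spectra there.

**(F3)** An operator monotone function on $(a,\infty)$ is operator concave. The class $\mathcal O$ of positive operator monotone functions on $(0,\infty)$ is closed under positive combinations, harmonic averages, $h\mapsto t/h(t)$ and $h\mapsto th(1/t)$. For $h\in\mathcal O$, the perspective $P_h$ is jointly monotone and concave on positive definite pairs.

## 3 Lower bounds for the block size

The terms of a semialgebraic decomposition are analytic on a product of dense open sets. Suppose that $S$ vanishes on a manifold of pairs whose two projections are open maps. Then all terms vanish on that manifold, and all are analytic near a generic point of it. The next two lemmas bound the rank of such terms.

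**Lemma 3.1** *Let $U,V$ be connected open subsets of the unit sphere of $\mathbb R^n$ such that $U\times V$ contains an orthogonal pair. An analytic function $\theta\not\equiv0$ on $U\times V$ that vanishes whenever $u\perp v$ has rank at least $n$.*

*Proof* Suppose $\theta=a(u)^Tb(v)$ has rank $r\le n-1$. The linearly independent tuples $(u_1,\dots,u_{n-1})\in U^{n-1}$ with a unit normal $v\in V$ form a nonempty open set. By analyticity, the vectors $a(u_i)$ span $\mathbb R^r$ on a dense open part of this set. For these tuples $b(v)=0$. Small rotations of such a tuple show that $b$ vanishes on an open set. Hence $\theta\equiv0$, a contradiction. □

**Lemma 3.2** *The function $\|Xv-w\|^2$ of $X\in\mathbb S^n$ and $(v,w)\in(\mathbb R^n\setminus0)\times\mathbb R^n$ has no semialgebraic $n$-decomposition.*

*Proof* Suppose it has one. Take a generic point $(X_0;v_0,X_0v_0)$ and a connected product neighborhood on which all terms are analytic. Some term $a(X)^Tb(v,w)$ has rank $r$ there with $1\le r\le n$. For a small ball $V$ around $v_0$ and $X$ near $X_0$, put
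$$E(X)=\operatorname{span}\{b(v,Xv):v\in V\}\subset a(X)^\perp\subset\mathbb R^r.$$
Let $k$ be the maximal dimension of $E(X)$. It is attained on an open set, on which $E$ is an analytic map into a Grassmannian. Since $a\ne0$ on a dense set, $k\le r-1\le n-1$.

Fix $X$ in this open set. The linearly independent tuples $(v_1,\dots,v_{n-1})\in V^{n-1}$ for which the $b(v_i,Xv_i)$ span $E(X)$ form a nonempty open set. Their unit normals $y$ fill an open subset of the sphere. Since $X+syy^T$ agrees with $X$ on every $v_i$, we have $E(X+syy^T)=E(X)$ for small $s$. These matrices $yy^T$ span $\mathbb S^n$, so the differential of $E$ vanishes at $X$.

Thus $E$ is constant on an open set. The map $(X,v)\mapsto(v,Xv)$ is open, so by analyticity all values of $b$ lie in a subspace of dimension $k<r$. This contradicts the definition of $r$. □

**Theorem 3.1** *If $f$ is not affine, then $\operatorname{sxdeg}\operatorname{epi}_nf\ge n+1$ and $\operatorname{sxdeg}\operatorname{per}_nf\ge2n$.*

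*Proof* We may assume that the degree in question is a finite number $d$. Then $f$ is semialgebraic and $n$-convex, and $f''>0$ on some open interval $T$.

For the epigraph, fix $t_0\in T$. By (1),
$$\tau^{-2}S_f(t_0I+\tau X;\,t_0I+\tau Z,v)\to\tfrac12f''(t_0)\|Xv-Zv\|^2 .$$
Choose $Z$ semialgebraically in $(v,w)$ so that $Zv=w$. Lemmas 2.1, 2.2 and 3.2 give $d\ge n+1$.

For the perspective, let $t,z\in T$ and let $u,v$ be unit vectors. Evaluate the nonnegative functional $v^T(Y-f(z)A-f'(z)(X-zA))v$ at $(A,tA,f(t)A)$, where $A=uu^T+\tau I$. Letting $\tau\downarrow0$, we obtain a semialgebraic $d$-decomposition of $\kappa_f(t;z,z)(u^Tv)^2$.

Localize at a generic point with $t=z$ and $u\perp v$, and take a term $\theta$ that is not identically zero there. For generic nearby $t_1,t_2$, both $\theta(t_1,\cdot\,;t_2,\cdot)$ and $\theta(t_2,\cdot\,;t_1,\cdot)$ are nonzero. By Lemma 3.1, each has rank at least $n$. Since $\theta(t_i,\cdot\,;t_i,\cdot)=0$, the rank of $\theta$ is at least $2n$. □

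**Corollary 3.1** *If $f$ is not affine, then $\operatorname{sxdeg}\operatorname{epi}^{\rm soc}_mf\ge3$. So this set is not second-order cone representable.*

An endpoint of $J$ can force larger blocks. The reason is the following arithmetic restriction.

**Lemma 3.3** *Let $0<\gamma<\beta$, $j\in\{1,2\}$ and $c_0,c_1,c_2>0$. For $x,z>0$ and unit vectors $u,v\in\mathbb R^n$, put $\rho=x/z$ and*
$$S(x,u;z,v)=c_0-c_1\rho^\gamma(u^Tv)^j+c_2\rho^\beta(u^Tv)^2 .$$
*If $S$ has a semialgebraic $d$-decomposition with $d<2n$, then $\beta/\gamma=2^k$ for an integer $k\ge1$.*

*Proof* Apply Lemma 2.2 to the substitution $(x,z)\mapsto(\tau x,\tau z)$. The limiting terms are invariant under simultaneous scaling of $x$ and $z$.

Let $\theta$ be one of them, and let $\mathcal U$ be the span of the functions $\theta(\cdot,\cdot\,;z,v)$. This space has dimension at most $d$ and is invariant under dilations of $x$. The dilations act on it by a semialgebraic, hence continuous, group $\lambda\mapsto\lambda^G$. A nontrivial Jordan block or a nonreal eigenvalue of $G$ would produce logarithmic or oscillating entries. So $G$ is diagonalizable over $\mathbb R$, and $\mathcal U=\bigoplus_\alpha x^\alpha\mathcal U_\alpha$, where $\mathcal U_\alpha$ consists of functions of $u$. Therefore
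$$\theta=\sum_\alpha\rho^\alpha\theta_\alpha(u,v),\qquad\sum_\alpha\operatorname{rank}\theta_\alpha\le d .$$
Each $\theta_\alpha$ is a linear combination of values of $\theta$ at finitely many $\rho$, so it is semialgebraic.

If $u\perp v$, then $S=c_0$, so $\theta$ is bounded for $0<\rho<\infty$. Hence $\theta_\alpha(u,v)=0$ for all $\alpha\ne0$. Restrict to a connected neighborhood $U\times V$ of a generic orthogonal pair. By Lemma 3.1 and $d<2n$, every term there has the form $\theta_0+\rho^\alpha\theta_\alpha$, with at most one nonzero exponent $\alpha$.

Let $E$ be the finite set of nonzero exponents that occur. If $\delta\notin E\cup\{0\}$, the coefficient of $\rho^\delta$ in $S$ is the sum of the squares $\theta_{\delta/2}^2$ over all terms. The coefficient of $\rho^\gamma$ is negative somewhere on $U\times V$, so $\gamma\in E$. Let $k\ge1$ be the least integer with $2^k\gamma\notin E$. The coefficient of $\rho^{2^k\gamma}$ is then a nonzero sum of squares, which forces $2^k\gamma=\beta$. □

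**Theorem 3.2** *Let $0$ be the left endpoint of $J$, and suppose that $f(t)=a_0+a_1t+ct^p+o(t^p)$ as $t\downarrow0$, with $c\ne0$ and $0<p<2$. If $p$ is not an integer power of 2, then $\operatorname{sxdeg}\operatorname{epi}_nf\ge2n$.*

*Proof* Assume that the degree is finite. Then $f$ is convex and semialgebraic, so $p$ is rational, $c(p-1)>0$, and the expansion may be differentiated. Take $X=\tau x\,uu^T+\tau^2(I-uu^T)$ and $Z=\tau zI$. Then
$$(\tau z)^{-p}S_f(X;Z,v)\to c(p-1)+c(\rho^p-p\rho)(u^Tv)^2 .$$
This limit has the form in Lemma 3.3, with $\gamma=\min(1,p)$ and $\beta=\max(1,p)$. The result follows from Lemmas 2.1, 2.2 and 3.3. □

## 4 Upper bounds for the block size

Call a symmetric kernel $Q(z,z')$ *$n$-positive* if all matrices $[Q(z_i,z_k)]_{i,k=1}^n$ are positive semidefinite. As in Scheiderer's treatment of the scalar case [20], we express the tangent remainder through differences $g(t)-g(z)$. Here the coefficients must be $n$-positive kernels.

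**Proposition 4.1** *Let $f$ be algebraic and analytic near $J=[a,b]$. Suppose that $H_n(f;t)\succ0$ on $J$, or that $f$ is operator convex near $J$. Then there is a finite sum*
$$\kappa_f(t;z,z')=\sum_\nu p_\nu(t)\,\big(g_\nu(t)-g_\nu(z)\big)\big(g_\nu(t)-g_\nu(z')\big)\,Q_\nu(z,z') \tag{3}$$
*on $J^3$, in which each $p_\nu$ lies between two positive constants and each $Q_\nu$ is $n$-positive.*

*Proof* The integrand in (2) has second divided difference $1/(e(t)e(z)e(z'))$, where $e$ is its denominator. This proves (3) for rational operator convex $f$. By (F1), we may now assume $H_n\succ0$.

Let $\mathcal R$ be the ring of finite sums $\sum a_j(t)A_j(z,z')$, with $a_j$ analytic on $J$ and $A_j$ analytic and symmetric on $J^2$. Put
$$\sigma_h=(h(t)-h(z))(h(t)-h(z')),\qquad\omega=(t-z)(t-z').$$
Division by $\omega$ shows that an element of $\mathcal R$ which is a polynomial in $t$ and vanishes at $t=z,z'$ belongs to $\omega\mathcal R$.

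*Step 1: a nonsingular equation.* Take a polynomial $\Psi_0(t,y)$ with $\Psi_0(t,f)=0$ and $\partial_y\Psi_0(t,f)\not\equiv0$. Let $q$ be the monic polynomial whose roots are the zeros of $\partial_y\Psi_0(t,f)$ in $J$, with multiplicities. By Hermite interpolation, $f=\pi+qg$ with $\pi$ a polynomial and $g$ analytic on $J$. Taylor expansion at $y=g(t)$ shows that $\Psi(t,y)=\Psi_0(t,\pi+qy)/q^2$ is a polynomial, and that
$$\Psi(t,g)=0,\qquad\partial_y\Psi(t,g)\ne0\quad\text{on }J.$$

*Step 2: $\kappa_f$ lies in the ideal $\mathcal I=(\omega,\sigma_g,\sigma_{g+t})$.* Let $l_g=g-\kappa_g$ be the affine interpolant of $g$ at $z,z'$, and define $l_f$ likewise. With $s=g[z,z']$,
$$\kappa_g^2=\sigma_g-s(\sigma_{g+t}-\sigma_g-\omega)+s^2\omega\in\mathcal I .$$
Also $\Psi(t,l_g)\in\omega\mathcal R$, while $\Psi(t,l_g)\in-\partial_y\Psi(t,g)\kappa_g+\kappa_g^2\mathcal R$. Since $\partial_y\Psi(t,g)$ is a unit of $\mathcal R$, we get $\kappa_g\in\mathcal I$. Finally,
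$$\kappa_f=q\kappa_g+(\pi+ql_g-l_f)\in\mathcal I.$$
Dividing by $\omega$, we obtain
$$F:=f[z,t,z']=a_0+a_1e_1+a_2e_2,\qquad a_j\in\mathcal R, \tag{4}$$
where $e_1=g[t,z]g[t,z']$ and $e_2=(g[t,z]+1)(g[t,z']+1)$.

*Step 3: strict positivity.* Call a symmetric kernel $A\in C^{2n}(J^2)$ *definite* if the matrix of mixed divided differences $\big[A[z_1,\dots,z_i;z_1,\dots,z_k]\big]_{i,k=1}^n$ is positive definite for all $(z_1,\dots,z_n)\in J^n$. Definite kernels form an open convex cone. They are $n$-positive, because for distinct nodes this matrix is congruent to $[A(z_i,z_k)]$.

Each $F(t;\cdot,\cdot)$ is definite, by the following computation of Heinävaara [13, 14]. For $c\ne0$, put $r(x)=\sum_ic_i\prod_{j>i}(x-z_j)$. The contour formula and the mean value theorem for divided differences give
$$\sum_{i,k}c_ic_kf[z_1,\dots,z_i,t,z_1,\dots,z_k]=(r^2f)[z_1,z_1,\dots,z_n,z_n,t]=\frac{(r^2f)^{(2n)}(\xi)}{(2n)!}$$
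for some $\xi\in J$. The last expression is the form $H_n(f;\xi)$ evaluated at the reversed Taylor coefficients of $r$ at $\xi$, so it is positive.

*Step 4: making the coefficients in (4) definite.* Subtracting the equations $\Psi(t,g(t))=0$ and $\Psi(z,g(z))=0$ gives $U+V\,g[t,z]=0$. Here $U,V$ are polynomials in $t,z,g(t),g(z)$, and $V=\partial_y\Psi(t,g)$ when $t=z$. So $\Delta(t,z)=V^2+(t-z)^2$ is positive on $J^2$, and $\Delta(t,z)g[t,z]$ is again such a polynomial. Consequently $D=\Delta(t,z)\Delta(t,z')$, $De_1$ and $De_2$ all lie in $\mathcal R$.

For any $b_1,b_2\in\mathcal R$, we may therefore replace $a_j$ in (4) by $a_j-Db_j$ for $j=1,2$, and $a_0$ by $a_0+b_1De_1+b_2De_2$. Fix $\eta>0$ so small that $F\cdot(1-\eta e_1-\eta e_2)$ is definite for all $t$. Take polynomials $b_j$, symmetric in $z,z'$, that are close to $(a_j-\eta F)/D$ in $C^{2n}(J^3)$. The new $a_1,a_2$ are close to $\eta F$, and the new $a_0$ is close to $F\cdot(1-\eta e_1-\eta e_2)$. So all three are definite for every $t\in J$.

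For each $j$, the kernels $a_j(t;\cdot,\cdot)$ form a compact subset of an open convex cone in a finite-dimensional space. They therefore lie in the interior of a polytope with definite vertices $Q_\nu$. Hence $a_j=\sum p_\nu(t)Q_\nu$ with $\delta\le p_\nu\le1$ for some $\delta>0$. Multiplying (4) by $\omega$ gives (3). □

**Theorem 4.1** *Let $f$ be non-affine, algebraic and analytic near $J=[a,b]$.*

(a) *If $H_n(f;t)\succ0$ on $J$, then $\operatorname{sxdeg}\operatorname{epi}_nf=n+1$.*

(b) *If $H_2(f;t)\succ0$ on $J$, then $\operatorname{sxdeg}\operatorname{epi}^{\rm soc}_mf=3$ for every $m\ge3$.*

*Both conclusions also hold if $f$ is operator convex near $J$.*

*Proof* The lower bounds were proved in Sect. 3. For the upper bounds it suffices to decompose $S_f$. Indeed, Lemma 2.1(b) then gives a set $K'$ containing the graph of $f$. Taking $Z=X$ shows that every $(X,Y)\in K'$ with $\operatorname{spec}X\subset J$ satisfies $Y\succeq f(X)$. So we recover the epigraph by imposing this spectral constraint and adding the cone to the second coordinate.

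Insert (3) in (1) and factor each matrix $[Q_\nu(z_i,z_k)]$. This writes $S_f$ as a fixed finite number of expressions
$$\xi^T\big(g(X)-g(Z)\big)\,p(X)\,\big(g(X)-g(Z)\big)\xi, \tag{5}$$
where the vector $\xi$ depends only on $(Z,v)$.

(a) The matrices $p(X)$ lie in a compact set of positive definite matrices. Hence $p(X)=\sum\gamma_l(X)c_lc_l^T$, with $\gamma_l\ge0$ and finitely many fixed vectors $c_l$. Each function $\sqrt{\gamma_l(X)}\,\big(c_l^Tg(X)\xi-c_l^Tg(Z)\xi\big)$ has rank at most $n+1$.

(b) Take $X=R(x)$ and $Z=R(z)$. Since $Z$ has at most two distinct eigenvalues, 2-positivity is enough to obtain (5). Now write $p(X)=\sum\gamma_l(x)C_l^2$, with $\gamma_l\ge0$ and finitely many fixed $C_l\succ0$ in the image of $R$. For one such $C$, define $G$ by $R(G(x))=Cg(R(x))C$, and put $h=G(x)-G(z)$ and $\zeta=C^{-1}\xi$. The corresponding part of (5) is $\gamma_l(x)$ times
$$\|R(h)\zeta\|^2=\|\zeta\|^2\Big(\sum_j(\bar h_j+w_jh_1)^2+(1-\|w\|^2)h_1^2\Big).$$
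Here $w$ is chosen so that $\zeta^T\Gamma(u)\zeta=\|\zeta\|^2\langle u,w\rangle$ for all $u$ and $\|w\|\le1$. Each $\bar h_j+w_jh_1$ is a combination of $\bar G_j(x)$, $G_1(x)$ and $1$, with coefficients depending on $(z,v)$. So all terms have rank at most 3. □

By Theorem 3.2, this argument cannot extend to arbitrary endpoints. For these we use LMIs of a special form. A *system* $\Sigma$ is a finite list of symmetric $2\times2$ LMIs whose entries are linear forms in scalar variables. Substituting elements of $\mathbb S^n$ for the variables gives LMIs of size $2n$. Let $\Sigma_n$ be the projection of their solution set onto the first three variables.

The set $\Sigma_n$ is a convex cone, invariant under simultaneous congruence, and it contains $\Sigma_1\otimes\mathbb S^n_+$. Linear equations, linear inequalities and Minkowski sums can all be expressed by systems.

**Lemma 4.1** *Under the assumptions of Proposition 4.1, there is a system with $(1,t,f(t))\in\Sigma_1$ for $t\in[a,b]$, such that every $(A,X,Y)\in\Sigma_n$ satisfies $aA\preceq X\preceq bA$, and also $Y\succeq P_f(A,X)$ if $A\succ0$.*

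*Proof* The variables are the values of a linear map $\Lambda$ on the span of $1,t,f,p_\nu,p_\nu g_\nu,p_\nu g_\nu^2$. The first three are $\Lambda(1),\Lambda(t),\Lambda(f)$. Require
$$\Lambda(t-a)\succeq0,\qquad\Lambda(b-t)\succeq0,\qquad\begin{bmatrix}\Lambda(p_\nu g_\nu^2)&\Lambda(p_\nu g_\nu)\\ \Lambda(p_\nu g_\nu)&\Lambda(p_\nu)\end{bmatrix}\succeq0 .$$
Point evaluations are scalar solutions. For a matrix solution with $A\succ0$, we may assume $A=I$ by congruence. Take $Z=X$ in the notation of (1). Then
$$v^T(Y-f(X))v=\sum_{i,k}v_i^T\Lambda\big(\kappa_f(\cdot\,;z_i,z_k)\big)v_k .$$
By (3), this is a sum of values of the block forms above at vectors $(\xi,-g_\nu(Z)\xi)$. So it is nonnegative. □

**Proposition 4.2** *Let $h\in\mathcal O$ be algebraic, and let $\mathcal H_h$ be the closure of $\{(A,B,C):A,B\succ0,\ C\preceq P_h(A,B)\}$. For each $n$, there is a system with $(1,t,h(t))\in\Sigma_1$ for all $t>0$ and $\Sigma_n\subset\mathcal H_h$.*

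*Proof* Call $\Sigma$ a *model of $h$ on $T$* if $(1,t,h(t))\in\Sigma_1$ for $t\in T$ and $\Sigma_n\subset\mathcal H_h$. To check the inclusion, we may add to a solution a small multiple of a scalar solution tensored with $I$. So we may assume that the positive semidefinite variables below are positive definite. Since $\mathcal H_h$ is a convex cone, the Minkowski sum of models on $T$ and $T'$ is a model on $T\cup T'$.

*Step 1: powers and rational operations* (compare [10, 15, 18]). For $M\ge2$, consider
$$\begin{bmatrix}W_{i-1}&W_i\\W_i&W_{i+1}\end{bmatrix}\succeq0,\qquad0<i<M .$$
These inequalities imply that $W_i$ is at most the geometric mean of its neighbors. Let $\lambda_i$ be the least number with $W_i\preceq\lambda_iP_{t^{i/M}}(W_0,W_M)$. Then $\lambda_i^2\le\lambda_{i-1}\lambda_{i+1}$ and $\lambda_0=\lambda_M=1$, so all $\lambda_i\le1$. Thus $t^{i/M}$ has a model on $(0,\infty)$ for $0\le i\le M$.

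Suppose that $h_1,h_2$ have models on $T$, with third variables $C_1,C_2$. Then their positive combinations have models on $T$. So does $h_1h_2/(h_1+h_2)$: require $C_1,C_2\succeq0$ and
$$\begin{bmatrix}C_1-C&C_1\\C_1&C_1+C_2\end{bmatrix}\succeq0,$$
which says $C\preceq(C_1^{-1}+C_2^{-1})^{-1}$. A rational $h\in\mathcal O$ is a nonnegative combination of $1$, $t$ and functions $t/(t+\lambda)$ with $\lambda>0$, so it has a model.

Now let $h$ be nonrational. Lemma 4.1, applied to $-h$, gives a model on every compact subinterval of $(0,\infty)$. Replacing $h$ by $th(1/t)$ exchanges $A$ and $B$. So it remains to find a model on some interval $(0,\varepsilon]$.

*Step 2: reduction of the Puiseux series.* If the series of $h$ at $0$ has only integer exponents, then $h$ continues analytically across $0$. By Löwner's theorem it is operator monotone on a larger half-line, and Lemma 4.1 applies on $[0,1]$.

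Otherwise, let $p$ be the least noninteger exponent. By Step 1 we may subtract a constant and assume $h(0+)=0$. Suppose $p>1$. Concavity gives $h=ct+o(t)$ with $c>0$. By (F3),
$$\tilde h=\frac{t}{t/h-1/c}\in\mathcal O,\qquad\frac1h=\frac1{ct}+\frac1{\tilde h}.$$
So a model of $\tilde h$ gives one of $h$. If $p<2$, the leading exponent of $\tilde h$ is $2-p$. If $p>2$, the positive concave function $t/h-1/c$ has leading exponent 1, and the least noninteger exponent of $\tilde h$ is $p-2$. After finitely many such steps, we may assume
$$h(t)=s^j\phi(s),\qquad s=t^{1/M},\quad0<j<M,$$
where $\phi$ is algebraic and analytic at $0$, and $\phi(0)>0$.

*Step 3: the remaining case.* For $L>0$, let $r_L(\tau)=(\sqrt{1+4L\tau}-1)/(2L)$ be the inverse of $s\mapsto s+Ls^2$. Put
$$k=r_L\cdot\phi(r_L),\qquad h_1=t^{(j-1)/M},\qquad h_2=t^{j/M}+Lt^{(j+1)/M}.$$
Then $k(0)=0$, and $h=h_1\,k(h_2/h_1)$ near $0$.

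As $L\to\infty$, the function $Lk(\tau/L)$ tends to $\phi(0)r_1(\tau)$ near $0$, with all derivatives. The function $r_1$ is nonrational and operator monotone on $(-\frac14,\infty)$. By (F1)–(F3), we can fix $L$ and then $\tau_0>0$ so that $D_n(k;\cdot)$ and $H_n(-k;\cdot)$ are positive definite near $[0,\tau_0]$. In particular, $k$ is monotone there on $n\times n$ matrices.

Let $\Sigma'$ be the system of Lemma 4.1 for $-k$ on $[0,\tau_0]$. Choose $\varepsilon$ so small that, on $(0,\varepsilon]$, the formula for $h$ holds and $h_2/h_1\le\tau_0$. Require that $(A,B,A')$ and $(A,B,B')$ satisfy the models of $h_1$ and $h_2$, that $B\preceq\varepsilon A$, and that $(A',B',-C)$ satisfy $\Sigma'$. This system admits $(1,t,h(t))$ for $0<t\le\varepsilon$.

For a matrix solution, put $A''=P_{h_1}(A,B)\succeq A'$ and $B''=P_{h_2}(A,B)\succeq B'$. Note that $B''\preceq\tau_0A''$. Since $(1,0,0)\in\Sigma'_1$, we have $(A'',B',-C)\in\Sigma'_n$. Therefore
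$$C\preceq P_k(A'',B')\preceq P_k(A'',B'')=P_h(A,B),$$
where the equality follows by diagonalizing $A$ and $B$ by a common congruence. □

To pass to second-order cones, we need one more lemma.

**Lemma 4.2** *There is a convex cone $\mathcal C\subset(\mathbb R^m)^3$ of degree at most 10 that contains all triples $(\alpha^2c,\alpha\beta c,\beta^2c)$ with $c=(1,u)$ and $\|u\|=1$, and whose elements $(x,y,z)$ satisfy*
$$\begin{bmatrix}R(x)&R(y)\\R(y)&R(z)\end{bmatrix}\succeq0 .$$

*Proof* Evaluate the block form at $(a,b)\in\mathbb R^{2N}$ for one of the given triples. The result is $\frac12\|\xi+\Gamma(u)\xi\|^2$, where $\xi=\alpha a+\beta b$. By Lemma 2.1(b), it suffices to find a 10-decomposition of this function. For $m\le4$, the coordinates of $\xi+\Gamma(u)\xi$ provide one. So let $k=m-4\ge1$.

Define $y(\xi)$ by $\xi^T\Gamma(u)\xi=\langle u,y(\xi)\rangle$. It is quadratic in $(\alpha,\beta)$, so it stays in a three-dimensional subspace $\Pi$ that depends only on $(a,b)$. Let $E$ be the orthogonal projection onto $\Pi$. By compactness of the Grassmannian, the pairs $(a,b)$ split into finitely many classes, each having fixed orthonormal vectors $e_1,\dots,e_k$ with $k\|Ee_j\|^2<1$. We may treat each class separately.

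Write $u=u^\circ+\sum r_je_j$ with $u^\circ\in\Pi$. Let $u'\in\mathbb R^3$ be the coordinates of the component of $u$ orthogonal to all $e_j$. Then $u^\circ$ is linear in $u'$, and $r_j$ is linear in $u'$ and $\langle u,e_j\rangle$. Put $\varphi=\xi+\Gamma(u^\circ)\xi$. We have
$$\varphi^T\Gamma(e_j)\xi=\langle y(\xi)+\|\xi\|^2u^\circ,e_j\rangle=\varphi^T\Gamma(Ee_j)\xi .$$
It follows that
$$\|\xi+\Gamma(u)\xi\|^2=\sum_{j=1}^k\Big(\tfrac1k\|\varphi+kr_j\Gamma(Ee_j)\xi\|^2+(1-k\|Ee_j\|^2)\|r_j\xi\|^2\Big).$$
Every coordinate in the $j$th summand is a combination, with coefficients depending on $(a,b)$, of the ten products of $\alpha,\beta$ with $1,u'_1,u'_2,u'_3,\langle u,e_j\rangle$. □

**Theorem 4.2** *Let $f$ be non-affine, algebraic and operator convex on an interval $J$. Then*
$$\operatorname{sxdeg}\operatorname{per}_nf=2n,\qquad n+1\le\operatorname{sxdeg}\operatorname{epi}_nf\le2n,\qquad3\le\operatorname{sxdeg}\operatorname{epi}^{\rm soc}_mf\le10 .$$

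*Proof* Only the upper bounds remain. We first construct a system with $(1,t,f(t))\in\Sigma_1$ on $J$ and $\Sigma_n\subset\operatorname{cl}\operatorname{per}_nf$. If $J=\mathbb R$, then $f$ is quadratic by (2), and one Schur complement suffices.

Otherwise, take a Möbius map $\chi(t)=(at+b)/(ct+d)$ of $(0,\infty)$ onto the interior of $J$, with positive denominator. Replacing $f$ by $(ct+d)f(\chi(t))$ amounts to an invertible linear change of the variables $(A,X)$. By (2) with $t_0=\chi(1)$, the new function has the form
$$\alpha+\beta t+(t-1)^2/h(t).$$
Here $h$ is a positive multiple of a harmonic average of affine functions that are positive on $(0,\infty)$. So $h\in\mathcal O$, and $h$ is algebraic. Combine the system of Proposition 4.2 for $(A,X,C)$ with
$$\begin{bmatrix}Y-\alpha A-\beta X&X-A\\X-A&C\end{bmatrix}\succeq0 .$$
Since $C\preceq P_h(A,X)$, a Schur complement gives the required inclusion. After undoing the change of variables, add the ray through $(1,t,f(t))$ for each endpoint $t\in J$.

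Any pair in the domain of $P_f$ can be written as $A=\sum u_iu_i^T$ and $X=\sum t_iu_iu_i^T$, and then $P_f(A,X)=\sum f(t_i)u_iu_i^T$. Thus $\Sigma_n$ contains the graph of $P_f$. Intersecting with the domain and adding $(0,0,\mathbb S^n_+)$ gives exactly $\operatorname{per}_nf$. Setting $A=I$ gives $\operatorname{epi}_nf$.

For the second-order cone, take the system for $n=N$. Substitute vectors of $\mathbb R^m$ for its variables, and require the three entries of each LMI to form an element of $\mathcal C$. Let the first three variables be $(1,0)$, $x$ and $y$, with the spectral values of $x$ in $J$. Applying $R$ shows that $y-f^{\rm soc}(x)\in\mathcal K^m$. Conversely, tensor the scalar solutions for $\lambda_1,\lambda_2$ with $u_1,u_2$ and add them. This gives a solution with $y=f^{\rm soc}(x)$. Adding $(0,\mathcal K^m)$ completes the proof. □

## 5 Examples and applications

For rational $p\in[-1,2]\setminus\{0,1\}$, let $f_p=\pm t^p$, with the sign that makes it convex. Take the domain $[0,\infty)$ if $p>0$ and $(0,\infty)$ if $p<0$. These functions are operator convex [5]. By [7, Proposition 5.2], exponents outside $[-1,2]$ do not give SOC-convex functions.

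**Theorem 5.1** *Let $p$ be as above.*

(a) *If $|p|$ is an integer power of 2, then $\operatorname{sxdeg}\operatorname{epi}_nf_p=n+1$.*

(b) *Otherwise, this degree equals $2n$ if $p>0$, and lies between $2n-2$ and $2n$ if $p<0$.*

(c) *Let $p>0$. Then $\operatorname{sxdeg}\operatorname{epi}^{\rm soc}_mf_p=3$ if $p$ is an integer power of 2. Otherwise, it lies between 4 and 10, and equals 4 for $m=3$.*

*Proof* For $t^2$, identity (3) holds on all of $\mathbb R$ with a single term. So the proof of Theorem 4.1 gives the degrees $n+1$ and 3. By monotonicity of the square root, $Y\succeq-X^{1/2^k}$ holds exactly when there are $W_i\succeq0$ with
$$W_0=X,\qquad W_i^2\preceq W_{i-1}\ \ (1\le i\le k),\qquad Y\succeq-W_k.$$
The same description works for second-order cones.

For $1/t$, let $X=LL^T$ be the Cholesky factorization. By (1), $S_f=\|L^TZ^{-1}v-L^{-1}v\|^2$. By triangularity, the $i$th coordinate has rank at most $(n-i+1)+i=n+1$. This is the band case of the decomposition in [1]. Composing with the roots above treats $p=-2^{-k}$, and (a) follows from Theorem 3.1. Theorems 3.2 and 4.2 give the remaining assertions for $p>0$ and the upper bound for $p<0$.

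It remains to prove the lower bound for $p=-q<0$, where we may assume $n\ge3$. Let $d$ be the degree. The function $S_f(X;Z,e_n)$ is the Bregman divergence of $\Phi(X)=(X^{-q})_{nn}$, that is, its first-order Taylor remainder. For positive definite $W\in\mathbb S^{n-1}$, the second-order expansion of a matrix function gives
$$\lim_{\tau\downarrow0}\ \lim_{\varepsilon\downarrow0}\ \frac{\tau^q}{\varepsilon^2}\left(\Phi\begin{bmatrix}\tau W&\varepsilon b\\\varepsilon b^T&1\end{bmatrix}-1\right)=\lim_{\tau\downarrow0}\tau^q\,b^Tf_p[1,1,\tau W]\,b=b^TW^{-q}b .$$
Both limits hold with first derivatives in $(W,b)$. By Lemma 2.2, the Bregman divergence of $b^TW^{-q}b$ has a semialgebraic $d$-decomposition.

Let $u,v\in\mathbb R^{n-1}$ be unit vectors. Evaluate this divergence at $(x\,uu^T+\tau(I-uu^T),\,x^{q/2}u)$, with base point $(zI,\,z^{q/2}v)$. As $\tau\downarrow0$, it tends to
$$2-q-2\rho^{q/2}\,u^Tv+q\rho\,(u^Tv)^2 .$$
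Lemma 3.3 in dimension $n-1$ gives $d\ge2n-2$ unless $q$ is an integer power of 2. □

**Corollary 5.1** *Let $\sigma$ be a Kubo–Ando mean whose representing function is algebraic and not affine. Then $\{(A,B,C):A,B\succ0,\ C\preceq A\sigma B\}$ has degree exactly $2n$.*

This follows from Theorem 4.2. It covers the harmonic mean and the geometric means with rational weights in $(0,1)$. In particular, the block size used in [10] for geometric means is optimal for real symmetric matrices.

The degree can depend on the domain. For $-t^{1/3}$, it is $n+1$ on $[\varepsilon,1]$ for every $0<\varepsilon<1$, but $2n$ on $[0,1]$.

Theorem 4.1 also covers functions that are not operator convex. For $f(t)=t^2+t^4$, we have $\det H_2(f;t)=1-10t^2$. So on $[-0.3,0.3]$, the constraint $f^{\rm soc}(x)\preceq_{\mathcal K^m}y$ can be written with $3\times3$ LMIs in every dimension $m\ge3$, although it is not second-order cone representable.

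Two exact values remain undetermined by Theorem 5.1. They are the matrix degree for negative $p$ when $|p|$ is not an integer power of 2, and the second-order cone degree for $m\ge4$ in the second case of (c). We do not claim that the constant 10 is optimal.
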